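# Sharp bounds for the "Push-the-Error" algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the error analysis of the "Push-the-Error" algorithm of Dahmen and Petrushev can be improved. The setting is theirs: uniform $n$-term approximation from the continuous scaling functions of a multiresolution analysis whose dual functionals are bounded by local averages. Let $s_k\downarrow0$, and consider the functions of norm at most $s_1$ whose best $k$-term errors are at most $s_k$. We show that the worst $n$-term error of the algorithm on this class equals $\sup_k(2^{-n}s_1\cdots s_k)^{1/k}$, up to constant factors in the error and in $n$. Thus power rates are preserved, but the rate $2^{-n^\alpha}$ can deteriorate to $2^{-Cn^{\alpha/(1+\alpha)}}$. We also disprove the quasi-subadditivity of the linear-time version of the algorithm, which had been left open. That version captures the rate $n^{-\gamma}$ if and only if $\gamma>1$. On a function with best $n$-term error $O(1/n)$ it fails to converge for every choice of thresholds.

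**Key Words:** Uniform norm approximation, best $n$-term approximation, multilevel expansions, lower bounds, entropy numbers.

**AMS Subject Classification:** 41A15, 41A17, 41A25, 41A46, 65D15.

## 1 Introduction

Thresholding a multilevel expansion does not control the uniform error, because small terms from many levels may accumulate at one point. The "Push-the-Error" algorithm handles this by rewriting unused terms on the next level until their sum becomes significant. The idea goes back to DeVore, Petrushev and Yu [4], and Karaivanov, Petrushev and Sharpley [9] developed it for Courant elements. Dahmen and Petrushev [3] extended it to general multiresolution analyses (MRAs). They proved that the number $N_f(\varepsilon)$ of terms selected at threshold $\varepsilon$ is quasi-subadditive in $f$. They deduced that the error $A_n(f)$ of the algorithm and the best $n$-term error $\sigma_n(f)$ generate the same approximation spaces of power type.

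Two questions remain. The first is whether this optimality extends to faster rates, or even to an inequality $A_{Cn}(f)\le C\sigma_n(f)$. The second concerns the cost. The algorithm takes $O(N\log N)$ operations on $N$ data, and a "scalable" pruning step proposed in [3, §5.3] reduces this to $O(N)$. It is left open there whether the main theorems survive this change.

Our goal is to settle both questions for every MRA of continuous functions admitted in [3]. There are three steps.

(i) We determine $N_f(\varepsilon)$ for each individual $f$. Up to constants, also in $\varepsilon$, it is the optimal number of terms plus the number of expansion coefficients larger than $\varepsilon$.

(ii) We find the best possible bound for $A_n(f)$ in terms of a nonincreasing majorant $s_k\to0$ of $\sigma_k(f)$ with $\|f\|_\infty\le s_1$. Up to constants, also in $n$, it is
$$e_n(s):=\sup_{k\ge1}\,(2^{-n}s_1\cdots s_k)^{1/k}.\tag{1.1}$$
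In particular, there is a function with $\sigma_n(f)\le2^{-n}$ and $A_n(f)\ge2^{-C\sqrt n}$ for all $n$.

(iii) We show that the scalable version preserves the rates $n^{-\gamma}$ with $\gamma>1$ and breaks down at $\gamma=1$. For a function with $\sigma_n(f)=O(1/n)$ it selects infinitely many terms at every threshold $\varepsilon\le1$. Finite expansions already violate quasi-subadditivity.

The closest earlier results known to us are those of [3], whose Theorem 5.5 and estimate (5.24) are sharpened by (i) and (ii). The use of the neighbors of a selected term to shield finer levels, which is essential in our upper bounds, is taken from there. By a theorem of Gordon, König and Schütt [7], the quantity (1.1) is equivalent to the $n$-th entropy number of the diagonal operator with entries $s_k$. For a different problem, wavelet thresholding of signals of length $N$ in the maximum norm, Guha and Harb [8] showed that the loss is of order $\log N$.

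Concerning (iii), [3, §5.3] already warns, with a reference to [9], that simplified schemes can fall into traps. We do not claim as new the observation that a residual just below the threshold is vulnerable to small perturbations. The task here is to build a trap that survives the scalable pruning, works for all thresholds at once, and has the critical rate.

The paper is organized in the following way. Section 2 contains the assumptions and some geometric tools. In Section 3 we describe the two algorithms and state the results, which are proved in Section 4. Three auxiliary lemmas are proved in the appendix.

We write $\|\cdot\|_X$ for the uniform norm on $X$, and $\|\cdot\|$ when $X$ is the whole domain $\Omega$. The Lebesgue measure of $X$ is $|X|$, and its interior relative to $\Omega$ is $X^\circ$. Open sets are understood to be nonempty. The constants $c,C>0$ may change at each occurrence. They depend only on the MRA, and on $\alpha$ or $\gamma$ where these appear. The same applies to the constants implicit in $\approx$.

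## 2 Preliminaries

### 2.1 Multiresolution analysis – standing assumptions

Let $\Omega\subset\mathbb R^d$ be a compact domain. We use the following properties of the MRAs of [3, §§2.1, 2.3].

**Cells.** There are nested finite partitions $\mathcal P_m$, $m\ge0$, of $\Omega$ into compact connected cells with disjoint interiors. As is implicit in [3], each cell is the closure of its interior and has boundary of measure zero. Each child $I'$ of a cell $I$ satisfies
$$\rho_0|I|\le|I'|\le\rho|I|,\qquad 0<\rho_0<\rho<1 .$$
Each cell meets a bounded number of cells of its own level, all of comparable measure.

Let $\operatorname{Star}^{(m)}_1(X)$ be the union of the cells of $\mathcal P_m$ meeting $X$, and let $\operatorname{Star}^{(m)}_k$ be the $k$-th iterate of this operation. For some $\tilde\nu\ge1$,
$$\operatorname{Star}^{(m+\tilde\nu)}_2(I)\subset\operatorname{Star}^{(m)}_1(I),\qquad I\in\mathcal P_m.\tag{2.1}$$
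This is the only case of [3, (2.20)] that we need.

**Bases.** The spaces $V_0\subset V_1\subset\cdots$ have dense union in $C(\Omega)$. Each $V_m$ has a basis $\{\phi_\theta\}_{\theta\in\Theta_m}$ with $\|\phi_\theta\|=1$. The index $\theta$ also denotes a union of cells of $\mathcal P_m$ that contains $\operatorname{supp}\phi_\theta$. For a fixed $\nu_*$, it satisfies $\theta\subset\operatorname{Star}^{(m)}_{\nu_*}(x)$ for all $x\in\theta$. We put $\Theta:=\bigcup_m\Theta_m$ and write $l(\cdot)$ for the level of an index or a cell.

The sets of each level cover $\Omega$. A point lies in at most $\nu$ of these sets and in at most $\nu$ cells of each level, where $\nu\ge2$.

**Dual functionals and refinement.** The linear functionals $c_\theta$, dual to the basis of their level, satisfy for some $\beta\ge1$
$$|c_\theta(f)|\le\frac\beta{|\theta|}\int_\theta|f| .\tag{2.2}$$
The refinement equations are local:
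$$\phi_\xi=\sum_{\eta\in\Theta_m,\ \eta\subset\xi}c_\eta(\phi_\xi)\phi_\eta,\qquad m>l(\xi).\tag{2.3}$$

**Small sets.** There is $0<\delta<1$ such that
$$\|v\|_I\le\beta\|v\|_{I\setminus Z}\quad\text{if } v\in V_m,\ I\in\mathcal P_m,\ |Z\cap I|\le\delta|I|.\tag{2.4}$$

Courant elements on uniformly refined triangulations are the simplest example; see [3, §2.2] for others. We do not use the coloring property assumed in [3].

### 2.2 Geometric prerequisites

Let $\mathcal U_\theta$ consist of $\theta$ and all indices reached from $\theta$ by a sequence in which each step raises the level by one and consecutive sets have intersecting interiors. Put $\mathcal U'_\theta:=\mathcal U_\theta\setminus\{\theta\}$. Following a point that lies on no cell boundary through the levels, one sees that
$$l(\eta)>l(\theta),\quad\eta^\circ\cap\theta^\circ\ne\emptyset\quad\Longrightarrow\quad\eta\in\mathcal U'_\theta.\tag{2.5}$$

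Let $\operatorname{Sh}(\theta)$ be the union of the sets in $\mathcal U_\theta$, and let $N_*:=2\tilde\nu\nu_*$. As in [3], the *concrete* and the *neighbors* of $\theta\in\Theta_m$ are
$$\Omega_\theta:=\operatorname{Star}^{(m)}_{N_*+4\nu_*}(\theta),\qquad\mathcal X_\theta:=\{\xi\in\Theta_m:\xi^\circ\cap\Omega_\theta^\circ\ne\emptyset\}.$$

**Lemma 2.1.** *There are a metric generating the topology of $\Omega$ and constants $0<\lambda,c_0<1$ such that, with $h_m:=\lambda^m$, the following hold.*

(a) *For $\theta\in\Theta_m$, the union of the sets in $\mathcal X_\theta$ has diameter at most $h_m$.*

(b) *For $\theta\in\Theta_m$, every point within distance $c_0h_m$ of $\operatorname{Sh}(\theta)$ lies in $\Omega_\theta$.*

(c) *A set of diameter at most $Kh_m$ meets at most $C(K)$ cells and indices of level $m$. Their measures are comparable, with constants depending on $K$.*

From now on distances and diameters refer to this metric. The cells of $\mathcal P_m$ have diameter at most $h_m$, and so do $\theta$ and $\operatorname{Sh}(\theta)$ for $\theta\in\Theta_m$. By (c),
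$$|Z\cap I|\le C\rho^j|I|\quad\text{if } I\in\mathcal P_m,\ \operatorname{diam}Z\le5h_{m+j}.\tag{2.6}$$
We fix $j_0\ge1$ so that $C\rho^{j_0}\le\delta$ here. Then (2.4) applies to such sets $Z$ whenever $j\ge j_0$.

Put $R:=2/(1-\lambda)$ and define the *cone* at $x$ by
$$\mathcal C(x):=\{\theta\in\Theta:\operatorname{dist}(x,\theta)\le Rh_{l(\theta)}\}.$$
Since $R\lambda+2=R$, Lemma 2.1(a) gives:
$$\text{if }\eta\in\mathcal C(x)\text{ meets a member of }\mathcal X_\theta\text{ and }l(\theta)<l(\eta),\text{ then }\theta\in\mathcal C(x).\tag{2.7}$$

Let $\Sigma_n$ be the set of all sums $g=\sum_{\theta\in T}a_\theta\phi_\theta$ with $\#T\le n$. Given such a sum, let $g_{<m}$ be its part of level less than $m$. For $I\in\mathcal P_m$ put
$$T(I):=\{\theta\in T:l(\theta)\ge m,\ \operatorname{dist}(\theta,I)\le h_m\},\qquad Z(I):=\bigcup_{\theta\in T(I)}\theta .$$
Thus $g=g_{<m}$ at all points outside $Z(I)$ that lie within $h_m$ of $I$. We call $I$ *$j$-regular* if all members of $T(I)$ have level greater than $m+j$ and $\operatorname{diam}Z(I)\le3h_{m+j}$.

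**Lemma 2.2.** *For $g\in\Sigma_n$ and $j\ge1$, at most $Cjn$ cells fail to be $j$-regular.*

### 2.3 Projectors and counting functionals

The projectors $Q_mf:=\sum_{\theta\in\Theta_m}c_\theta(f)\phi_\theta$ have norm at most $\nu\beta$ on $C(\Omega)$, so $Q_mf\to f$ uniformly. With $Q_{-1}:=0$ we have
$$Q_mf-Q_{m-1}f=\sum_{\theta\in\Theta_m}b_\theta\phi_\theta,\qquad b_\theta=b_\theta(f):=c_\theta(f-Q_{m-1}f).$$
By (2.3),
$$b_\theta(f)=c_\theta(f)-\sum_{\xi\in\Theta_{m-1},\ \xi\supset\theta}c_\theta(\phi_\xi)c_\xi(f),\tag{2.8}$$
and in particular $|b_\theta(f)|\le C\|f\|$. We set
$$\sigma_n(f):=\inf_{g\in\Sigma_n}\|f-g\|,\qquad B_f(\varepsilon):=\#\{\theta:|b_\theta(f)|>\varepsilon\},$$
$$n_f(\varepsilon):=\min\{n\ge0:\|f-g\|\le\varepsilon\text{ for some }g\in\Sigma_n\}.$$
Both counting functions are finite for $f\in C(\Omega)$ and $\varepsilon>0$.

**Lemma 2.3.** [Bernstein estimate] *If $g\in\Sigma_n$, then $B_g(\varepsilon)\le Cn\log_2(2+\|g\|/\varepsilon)$. In particular,*
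$$\sum_{\eta\in\Theta}|b_\eta(\phi_\theta)|\le C,\qquad\theta\in\Theta.\tag{2.9}$$

## 3 "Push-the-Error" algorithm

### 3.1 Description of the two versions

Let $f\in C(\Omega)$ and $\varepsilon>0$.

**Step 1.** Compute the coefficients $b_\theta$.

**Step 2.** Define
$$E(f,\theta):=|b_\theta|+\sup_x\Big|\sum_{\eta\in\mathcal U'_\theta}b_\eta\phi_\eta(x)\Big|,$$
where the series is summed by levels. Retain the set
$$\Gamma:=\{\theta:E(f,\eta)>\varepsilon\text{ for some }\eta\in\mathcal U_\theta\}.$$
In the *scalable version* [3, (5.31)], $E$ is replaced by
$$\tilde E(f,\theta):=|b_\theta|+\sup_x\sum_{\eta\in\mathcal U'_\theta,\ x\in\eta}|b_\eta| .$$
Our proofs apply whether these suprema are taken over $\Omega$ or over $\theta$.

**Step 3.** Start with $G_{-1}:=0$. For $m=0,1,\dots$ put $d_\theta:=c_\theta(f-G_{m-1})$, $\theta\in\Theta_m$. Call $\theta$ *significant* if $\theta\in\Gamma$ and $|d_\theta|>\varepsilon$. Let $\Lambda_m$ consist of the neighbors in $\Gamma$ of the significant indices of level $m$, and put
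$$G_m:=G_{m-1}+\sum_{\theta\in\Lambda_m}d_\theta\phi_\theta .$$

For $\theta\in\Theta_m$, the residual $r_\theta:=c_\theta(f-G_m)$ is $0$ if $\theta\in\Lambda_m$ and is $d_\theta$ otherwise. Hence $|r_\theta|\le\varepsilon$ on $\Gamma$. By (2.3),
$$d_\eta=b_\eta+\sum_{\xi\in\Theta_{m-1},\ \xi\supset\eta}c_\eta(\phi_\xi)r_\xi,\qquad\eta\in\Theta_m.\tag{3.1}$$
If $\eta\in\Gamma$, then by (2.5) every coarser $\xi\supset\eta$ is in $\Gamma$. So on $\Gamma$, formula (3.1) is exactly the rewriting rule of [3, §5.1].

Let $N_f(\varepsilon):=\sum_m\#\Lambda_m$. When this is finite, the output is $\mathcal A_\varepsilon f:=\lim G_m$. As in [3], the algorithm is credited with its best threshold:
$$A_n(f):=\inf\{\|f-\mathcal A_\varepsilon f\|:\varepsilon>0,\ N_f(\varepsilon)\le n\}.$$
For the scalable version we write $\tilde N_f(\varepsilon)$ and $\tilde A_n(f)$. In both versions nothing is selected if $\varepsilon\ge\beta\|f\|$.

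For the original version, parts (a) and (b) of the next lemma are [3, (5.18) and Lemma 7.1].

**Lemma 3.1.** *The following hold for both versions.*

(a) *If finitely many terms are selected, the error is at most $C\varepsilon$.*

(b) *If $|b_\theta|>(1+\nu\beta)\varepsilon$, then $\theta$ is significant.*

(c) *Let $\eta\in\mathcal C(x)$ and $-1\le k<l(\eta)$. If no significant index in $\mathcal C(x)$ has level strictly between $k$ and $l(\eta)$, then $d_\eta=c_\eta(f-G_k)$.*

**Proof:** Part (b) follows from (3.1). In (c), property (2.7) shows that $G_{l(\eta)-1}=G_k$ on $\eta$.

For (a) it suffices to consider points $x$ on no cell boundary. If all sets containing $x$ are in $\Gamma$, then $|Q_mf-G_m|(x)\le\nu\varepsilon$ for every $m$, and we let $m\to\infty$.

Otherwise let $\theta\ni x$ be an index outside $\Gamma$ of least level $m$. By (2.5), no finer set containing $x$ is selected, and $|f-Q_mf|(x)\le\varepsilon$. For $\xi\ni x$ of level $m$, either $\xi\in\Gamma$ or $|b_\xi|\le\varepsilon$. In both cases $|r_\xi|\le(1+\nu\beta)\varepsilon$, using (3.1) in the second. Hence $|Q_mf-G_m|(x)\le C\varepsilon$. $\square$

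### 3.2 Sharp error analysis

The proofs of the results in this subsection are given in Section 4.

**Theorem 3.2.** *Put $M_f:=n_f+B_f$. For all $f\in C(\Omega)$ and $\varepsilon>0$,*
$$\tfrac12M_f(C\varepsilon)\le N_f(\varepsilon)\le CM_f(c\varepsilon).$$

Clearly $M_{f+g}(\varepsilon+\varepsilon')\le M_f(\varepsilon)+M_g(\varepsilon')$. Therefore
$$N_{f_1+\dots+f_k}\big(C(\varepsilon_1+\dots+\varepsilon_k)\big)\le C\sum_{i=1}^kN_{f_i}(\varepsilon_i),\tag{3.2}$$
with constants independent of $k$. The case $k=2$ is [3, Theorem 5.5].

For a nonincreasing sequence $s=(s_k)_{k\ge1}$ tending to zero, let
$$\mathcal F(s):=\{f\in C(\Omega):\|f\|\le s_1,\ \sigma_k(f)\le s_k\text{ for all }k\ge1\}.$$
We use (1.1) for all real $n>0$.

**Theorem 3.3.** *There are constants $c,C,K$, independent of $s$, such that*
$$c\,e_{Kn}(s)\le\sup_{f\in\mathcal F(s)}A_n(f)\le C\,e_{n/K}(s),\qquad n\ge1.$$
*The lower bound also holds for $\tilde A_n$.*

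The upper bound implies [3, (5.24)], because $e_n(s)\le C_\gamma n^{-\gamma}\max_{k\le n}k^\gamma s_k$ for $n\ge1$ and $\gamma>0$. This is an elementary case of Carl's inequality [2].

For $s=(1,0,0,\dots)$, the proof of the lower bound gives, for each $n$, a function $f\in\Sigma_2$ with $\|f\|=1$ and $A_n(f)\ge c2^{-Kn}$. So there is no inequality $A_{p(n)}(f)\le q(n)\sigma_n(f)$, however fast $p$ and $q$ grow. The loss can also occur for one function at all $n$.

**Corollary 3.4.** *Let $\alpha>0$. If $\sigma_n(f)=O(2^{-n^\alpha})$, then $A_n(f)=O(2^{-cn^{\alpha/(1+\alpha)}})$. There is $f\in C(\Omega)$ such that*
$$\sigma_n(f)\le2^{-n^\alpha}\quad\text{and}\quad A_n(f)\ge2^{-Cn^{\alpha/(1+\alpha)}}\qquad\text{for all }n\ge1.$$

### 3.3 The scalable version

It is remarked in [3] that the direct estimate for B-spaces remains valid for the scalable version. We need the following form of that estimate.

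**Theorem 3.5.** *For $f\in C(\Omega)$ and $\varepsilon>0$,*
$$\tilde N_f(\varepsilon)\le C\sum_{\theta\in\Theta}\min\{1,|b_\theta|/\varepsilon\}.$$

This bound is finite exactly when the coefficients are summable. The next theorem shows that the algorithm can fail just beyond that range.

**Theorem 3.6.** *There is $f\in C(\Omega)$ with $\sigma_n(f)\le C/n$ such that*
$$\tilde N_f(\varepsilon)=\infty\quad\text{for all }0<\varepsilon\le1,\qquad\tilde A_n(f)\ge\frac1{8\beta}\quad\text{for all }n.$$
*Moreover, $f$ is the uniform limit of functions $f_j\in\bigcup_mV_m$ with $\sigma_n(f_j)\le C/n$ and the following property. For each $n$ and all sufficiently large $j$,*
$$\inf_{0<\varepsilon\le1}\tilde N_{f_j}(\varepsilon)>n,\qquad\tilde A_n(f_j)\ge\frac1{8\beta}.$$

**Corollary 3.7.** *For $s_k=k^{-\gamma}$,*
$$\sup_{f\in\mathcal F(s)}\tilde A_n(f)\approx\begin{cases}n^{-\gamma},&\gamma>1,\\ 1,&0<\gamma\le1.\end{cases}$$
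*Inequality (3.2) with $k=2$ fails for $\tilde N$, for every choice of constants, even on $\bigcup_mV_m$. The $K$-functional estimate [3, (5.23)] fails for $\tilde A_n$.*

## 4 Proofs of the main results

### 4.1 Counting the selected terms

A *chain* is a sequence of cells $I_a\supset\dots\supset I_b$ with $I_m\in\mathcal P_m$ and $0\le a\le b$. Its *jump* and its *mass* are, respectively,
$$\|Q_bf-Q_{a-1}f\|_{I_b}\qquad\text{and}\qquad\sum_{m=a}^b\ \sum_{\theta\in\Theta_m,\ \theta\supset I_m}|b_\theta| .$$
The jump never exceeds the mass.

**Lemma 4.1.** *There is $0<\kappa<1$ with the following property. Let $\mathcal S$ be a finite set of cells. If every chain of jump greater than $\kappa\varepsilon$ has a member in $\mathcal S$, then $N_f(\varepsilon)\le C\#\mathcal S$. If every chain of mass greater than $\kappa\varepsilon$ has a member in $\mathcal S$, then $\tilde N_f(\varepsilon)\le C\#\mathcal S$.*

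**Proof:** Fix an integer $L\ge1$ with $(2R+3)\lambda^L\le c_0$, and put $\kappa:=(2\nu\beta)^{-L-2}$.

Let $\eta\in\Theta_l$ and $k<l$. Apply the hypothesis to the chains that start at level $k+1$ and end in a level $l$ cell of $\eta$. In both versions this gives
$$|c_\eta(f-Q_kf)|\le\beta\kappa\varepsilon\quad\text{if no cell of $\mathcal S$ with level in $(k,l]$ meets }\eta.\tag{4.1}$$
Likewise $|b_\eta|\le\beta\kappa\varepsilon$ if $\eta$ contains no cell of $\mathcal S$ of its own level.

We first show that for each $\theta\in\Gamma$ there is $J\in\mathcal S$ with $J\subset\operatorname{Sh}(\theta)$ and $l(J)\ge l(\theta)$. Suppose not. Then all $\eta\in\mathcal U_\theta$ satisfy
$$|b_\eta|\le\beta\kappa\varepsilon,\qquad\|f-Q_{l(\eta)}f\|_\eta\le\kappa\varepsilon .$$
Let $\zeta\in\mathcal U_\theta$ and $x\in\Omega$. Let $l$ be the first level, if there is one, at which $\phi_\eta(x)\ne0$ for some $\eta\in\mathcal U'_\zeta$. By (2.5),
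$$\sum_{\eta\in\mathcal U'_\zeta}b_\eta\phi_\eta(x)=\sum_{\eta\in\mathcal U'_\zeta\cap\Theta_l}b_\eta\phi_\eta(x)+(f-Q_lf)(x).$$
Hence $E(f,\zeta)\le((1+\nu)\beta+1)\kappa\varepsilon\le\varepsilon$.

For the scalable version, the cells containing $x$ form at most $\nu$ infinite nested sequences. Follow one of them from its first cell that lies in a member of $\mathcal U_\theta$ of the same level. From there on it avoids $\mathcal S$, so its mass is at most $\kappa\varepsilon$. Hence $\tilde E(f,\zeta)\le(\beta+\nu)\kappa\varepsilon\le\varepsilon$. In both versions this contradicts $\theta\in\Gamma$.

For each significant $\theta$, choose a point $x_\theta$ in such a cell $J$. Assign to $\theta$ a cell $I_\theta\in\mathcal S$ of least level subject to
$$l(I_\theta)\ge l(\theta),\qquad\operatorname{dist}(x_\theta,I_\theta)\le(R+1)h_{l(I_\theta)} .$$
Since $\#\mathcal X_\theta\le C$, it suffices to show that each cell is assigned a bounded number of times.

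Fix an assigned cell $I$, of level $m'$. Among the indices assigned to it, let $\theta$ have the least level $m$, and put $x:=x_\theta$. Any $\theta'$ assigned to $I$ satisfies
$$\operatorname{dist}(x,\theta')\le(2R+3)h_{m'}+h_{l(\theta')}.$$
So there are boundedly many such $\theta'$ on each level, and those with $l(\theta')\le m'-L$ lie in $\mathcal C(x)$. We claim that $\mathcal C(x)$ contains no significant index with level in $[m+L,m')$. This leaves at most $2L$ possible levels and proves the lemma.

Suppose that $\eta$ is such an index, of least level $l$, and put $k:=m+L-1$. All points of $\eta$ are within $(R+1)h_l\le c_0h_m$ of $x\in\operatorname{Sh}(\theta)$. Thus $\eta\subset\Omega_\theta$. Every $\xi\in\Theta_m$ containing $\eta$ therefore belongs to $\mathcal X_\theta\cap\Gamma$, and $r_\xi=0$.

By the choice of $I_\theta$, no cell of $\mathcal S$ of level $i\in[m,m')$ comes within $(R+1)h_i$ of $x$. So (4.1) applies to $\eta$, and $|b_\xi|\le\beta\kappa\varepsilon$ for all $\xi\supset\eta$ with $m<l(\xi)\le k$. Iterating (3.1) gives $|r_\xi|\le(2\nu\beta)^L\kappa\varepsilon$ for all $\xi\supset\eta$ of level $k$. By the minimality of $l$ and Lemma 3.1(c),
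$$|d_\eta|=\Big|c_\eta(f-Q_kf)+\sum_{\xi\in\Theta_k,\ \xi\supset\eta}r_\xi c_\eta(\phi_\xi)\Big|\le(2\nu\beta)^{L+1}\kappa\varepsilon<\varepsilon .$$
This contradicts the significance of $\eta$. $\square$

**Proof of Theorem 3.2:** The lower bound follows from Lemma 3.1(a),(b).

For the upper bound choose $g\in\Sigma_n$ with $n=n_f(\varepsilon)$ and $\|f-g\|\le\varepsilon$. Let $\mathcal S$ consist of two kinds of cells:

- those that are not $j_0$-regular for $g$;
- those $I$ that meet some $\theta$ with $|b_\theta(f)|>\varepsilon$ and $l(I)\le l(\theta)\le l(I)+j_0$.

By Lemmas 2.1(c) and 2.2, $\#\mathcal S\le CM_f(\varepsilon)$.

Let $I\in\mathcal P_m\setminus\mathcal S$ and $i\in\{m-1,m\}$. Then $\|Q_{m+j_0}f-Q_if\|_I\le C\varepsilon$, and hence the same holds for $g$. On $I$, the function $Q_{m+j_0}g$ equals $g_{<m}$ outside the $h_{m+j_0}$-neighborhood of $Z(I)$. That neighborhood has diameter at most $5h_{m+j_0}$. Applying (2.4) to $Q_ig-g_{<m}\in V_m$, we obtain
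$$\|Q_ig-g_{<m}\|_I\le C\varepsilon,\qquad i=m-1,\ m.\tag{4.2}$$

Suppose that the chain $I_a\supset\dots\supset I_b$ avoids $\mathcal S$. By regularity, no term of $g$ of level $m\in[a,b]$ meets $I_m$. Hence $g_{<a}=g_{<b}$ on $I_b$. By (4.2) for $I_a$ and $I_b$, the jump of the chain is at most $C\varepsilon$. Lemma 4.1 now gives $N_f(C\varepsilon/\kappa)\le CM_f(\varepsilon)$. $\square$

**Proof of Theorem 3.5:** We may assume that the sum $W$ on the right is finite. Give $I\in\mathcal P_m$ the weight
$$\sum_{\theta\in\Theta_m,\ \theta\supset I}\min\{1,|b_\theta|/\varepsilon\}.$$
The total weight is at most $CW$. Every chain of mass greater than $\kappa\varepsilon$ has weight at least $\kappa$, so the starting levels of these chains are bounded.

Choose such a chain with the largest starting level. Put its first cell into $\mathcal S$, discard all chains containing that cell, and repeat. Each chain sharing a cell with the chosen one is discarded, so the chosen chains are disjoint. The process stops after at most $CW/\kappa$ steps, and Lemma 4.1 applies. $\square$

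### 4.2 The worst-case error

The source of the loss is that Lemma 2.3 is attained by single scaling functions, whichever dual functionals satisfying (2.2) are used.

**Lemma 4.2.** *There is $C_1$ such that, for every open set $U$ and integer $L\ge1$, one can find $\theta\subset U$ of arbitrarily high level with the following property. For at least $cL$ indices $\eta$, the functional $b_\eta$ depends only on values in $U$, and*
$$|b_\eta(\phi_\theta)|\ge2^{-C_1L}.$$

**Proof:** Take $I_0\in\mathcal P_{m_0}$, with $m_0$ as large as we wish, whose $2h_{m_0}$-neighborhood lies in $U$. Put $M:=m_0+L+j_0$. Let $\Xi$ be the set of all $\xi$ that meet $I_0$ and satisfy $m_0\le l(\xi)<m_0+L$.

For $\xi\in\Xi$, applying $c_\xi$ to (2.3) gives
$$\sum_{\theta\in\Theta_M,\ \theta\subset\xi}|c_\xi(\phi_\theta)|\ge1/\beta .$$
Call such a $\theta$ *heavy for $\xi$* if $|c_\xi(\phi_\theta)|\ge|\theta|/(2\nu\beta|\xi|)$. The other terms contribute at most $1/(2\beta)$. By (2.2), each term is at most $\beta|\theta|/|\xi|$. Consequently,
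$$\sum_{\theta\text{ heavy for }\xi}|\theta|\ge|\xi|/(2\beta^2).$$

We sum over $\Xi$, using $\sum_{\xi\in\Xi}|\xi|\ge L|I_0|$. All the $\theta$ involved lie within $h_{m_0}$ of $I_0$, so the sum of their measures is at most $C|I_0|$. Hence one $\theta$ is heavy for at least $cL$ indices $\xi$. These occupy at least $cL/\nu$ levels.

Let $\xi$ be one of them and $m:=l(\xi)$. Since $|\theta|/|\xi|\ge c\rho_0^{M-m}$, some cell $I\subset\xi$ of level $m$ satisfies
$$\|Q_m\phi_\theta\|_I\ge|c_\xi(\phi_\theta)|/\beta\ge c\rho_0^L .$$
The support of $Q_{m+j_0}\phi_\theta$ has diameter at most $3h_{m+j_0}$. By (2.4),
$$\|Q_m\phi_\theta\|_I\le\beta\|Q_{m+j_0}\phi_\theta-Q_m\phi_\theta\|_I .$$
Thus some $\eta$ meeting $I$, with $m<l(\eta)\le m+j_0$, has $|b_\eta(\phi_\theta)|\ge c\rho_0^L$. By (2.8), $b_\eta$ depends only on values within $2h_{m_0}$ of $I_0$. Each $\eta$ arises from at most $j_0$ levels $m$, and the lemma follows. $\square$

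The actual error can be much smaller than the threshold. A lower bound for $A_n$ must therefore exclude large thresholds as well. This is the role of part (c) below.

**Lemma 4.3.** *There is $0<c_2<1$ with the following property. Let $a_1\ge a_2\ge\dots\ge0$ be summable, and let $L_k\ge1$ be integers. Then there is a function $f=\sum_ka_k\phi_{\theta_k}$ such that, for both versions of the algorithm:*

(a) *$\|f\|=a_1$ and $\sigma_k(f)\le a_{k+1}$;*

(b) *if $\varepsilon\le c_2a_i2^{-C_1L_i}$ for all $i\le k$, at least $c_2(L_1+\dots+L_k)$ terms are selected;*

(c) *if $k\ge1$ and $\sum_{i>k}a_i\le c_2\varepsilon$, the error is at least $c_2a_{k+1}$.*

**Proof:** Start with an infinite sequence of disjoint open sets $U_k$. Choose $\theta_k\subset U_k$ successively by Lemma 4.2 with $L=L_k$, so that the levels $m_k:=l(\theta_k)$ increase. Before choosing $\theta_k$, $k\ge2$, shrink $U_k$ so that
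$$|U_k|\le2^{-k}\delta\min\{|I|:I\in\mathcal P_{m_{k-1}}\}.$$
Part (a) holds because the supports are disjoint. Part (b) follows from Lemmas 4.2 and 3.1(b).

For (c), write $f=g+h$, where $g\in V_{m_k}$ is the sum of the first $k$ terms. If $l(\eta)>m_k$, then by (2.9) both $E(f,\eta)$ and $\tilde E(f,\eta)$ are at most
$$\sum_\xi|b_\xi(h)|\le C\sum_{i>k}a_i\le\varepsilon .$$
The output therefore has the form $g+v$ with $v\in V_{m_k}$.

Let $e:=\|h-v\|$ be the error. Outside $Z:=\bigcup_{i>k}U_i$ we have $|v|\le e$. Also $|Z|\le\delta|I|$ for all $I\in\mathcal P_{m_k}$. By (2.4), $\|v\|\le\beta e$, and so $a_{k+1}=\|h\|\le(1+\beta)e$. $\square$

**Proof of Theorem 3.3:** We may assume $s_1>0$. Put
$$\mathcal H(\varepsilon):=\sum_{k:\,s_k>\varepsilon}\log_2\frac{s_k}\varepsilon=\max_{k\ge0}\ \log_2\frac{s_1\cdots s_k}{\varepsilon^k}.$$
Then $\mathcal H(\varepsilon)\le t$ if and only if $\varepsilon\ge e_t(s)$. By continuity, $\mathcal H(e_t(s))=t$ for $t>0$.

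*Upper bound.* We show that
$$M_f(C\varepsilon)\le C\mathcal H(\varepsilon/2),\qquad f\in\mathcal F(s).\tag{4.3}$$
If $\varepsilon\ge s_1$, the left side vanishes. Otherwise let $p\ge1$ be least with $s_{2^p}\le\varepsilon$. Then $n_f(2\varepsilon)\le2^p\le2\mathcal H(\varepsilon/2)$.

Put $g_0:=0$. For $1\le i\le p$ choose $g_i\in\Sigma_{2^i}$ with $\|f-g_i\|\le2\max\{s_{2^i},\varepsilon\}$. For $i<p$, the difference $u_i:=g_{i+1}-g_i$ lies in $\Sigma_{3\cdot2^i}$ and has norm at most $4s_{2^i}$. Since $f=(f-g_p)+\sum_{i<p}u_i$, Lemma 2.3 yields
$$B_f(C\varepsilon)\le\sum_{i<p}B_{u_i}(2^{i-p}\varepsilon)\le C\sum_{i<p}2^i\Big(\log_2\frac{s_{2^i}}\varepsilon+p-i+3\Big)\le C\mathcal H(\varepsilon)+C2^p .$$
This proves (4.3). By Theorem 3.2, $N_f(C\varepsilon)\le K\mathcal H(\varepsilon)$ for all $\varepsilon>0$ and a suitable $K$. Now take $\varepsilon=e_{n/K}(s)$ and use Lemma 3.1(a).

*Lower bound.* Increase $K$ so that $K>C_1/c_2$, and put
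$$e:=e_{Kn}(s),\qquad k:=\#\{i:s_i>e\}\ge1,\qquad\varepsilon_0:=c_22^{-C_1}e .$$
Apply Lemma 4.3 with
$$a_i:=s_i,\qquad L_i:=\lceil C_1^{-1}\log_2(s_i/e)\rceil\qquad(i\le k).$$
Take $a_{k+1}:=c_2\varepsilon_0$, $a_i:=0$ for $i>k+1$, and $L_i:=1$ for $i>k$. By (a), $f\in\mathcal F(s)$.

If $\varepsilon\le\varepsilon_0$, then by (b) at least $c_2\mathcal H(e)/C_1>n$ terms are selected. If $\varepsilon>\varepsilon_0$, then by (c) the error is at least $c_2^2\varepsilon_0$. Hence both $A_n(f)$ and $\tilde A_n(f)$ are at least $ce$. $\square$

**Proof of Corollary 3.4:** For $s_k=2^{-k^\alpha}$ we have $\mathcal H(2^{-t})\le t^{1+1/\alpha}$. The first assertion follows from Theorem 3.3, applied to a multiple of $f$.

For the second, use Lemma 4.3 with $a_k=2^{-k^\alpha}$ and $L_k=\lceil k^\alpha\rceil$. Put $t:=n^{1/(1+\alpha)}$. By (b), with $k$ a large constant multiple of $\lceil t\rceil$, the condition $N_f(\varepsilon)\le n$ forces $\varepsilon\ge2^{-Ct^\alpha}$. For such $\varepsilon$, part (c) applies with $k$ a still larger constant multiple of $\lceil t\rceil$, since $\sum_{i>k}a_i\le C2^{-k^\alpha/2}$. The error is then at least $c_2a_{k+1}\ge2^{-Ct^\alpha}$. $\square$

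### 4.3 Failure of the scalable version

For each dyadic interval $D\subset(0,1]$ we shall build a plateau whose coefficients stay below all thresholds in $D$. A further rise of order $|D|$ carries one coefficient above all these thresholds. A small oscillation then protects that coefficient from pruning. To keep the parts from interfering, we use building blocks that coarse functionals do not detect.

Fix $u=\pm\phi_{\theta_0}$, $\theta_0\in\Theta_0$, with $\max u=1$. All open sets in this subsection lie in $\{u>1/2\}$.

**Lemma 4.4.** *For every open set $U$ and $0<\tau\le1$ there are an open set $U'\subset U$ and a function $P\in\bigcup_mV_m$, supported in $U$, such that:*

(a) *$P=u$ on $U'$;*

(b) *$P=P'+P''$, where $P'\in\Sigma_\nu$, $\|P'\|\le\nu\beta$, and $P''=\sum\alpha_i\phi_{\theta_i}$ with $\sum|\alpha_i|\le\tau$;*

(c) *if $c_\eta(P)\ne0$ and $\eta\in\mathcal C(x)$, then $x\in U$. In particular, $c_\eta(P)\ne0$ implies $\eta\subset U$.*

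**Proof:** Choose an open set $O$ and a level $M$ such that the $(R+1)h_M$-neighborhood of $O$ lies in $U$. For $P$ supported in $O$, part (c) holds as soon as
$$\mu(P):=(c_\eta(P))_{l(\eta)\le M}=0 .$$

By (2.3), the spaces $\operatorname{span}\{\mu(\phi_\theta):\theta\in\Theta_k,\ \theta\subset O\}$ increase with $k$. They therefore equal a fixed finite-dimensional space $Y$ for large $k$. Choose a basis $\mu(\phi_{\theta_i})$ of $Y$ with sets $\theta_i\subset O$ of a level so high that $\sum|\theta_i|<|O|$.

For each large $m$ there is $I\in\mathcal P_m$ such that all $\theta\in\Theta_m$ containing $I$ lie in $O\setminus\bigcup\theta_i$. Put
$$P':=\sum_{\theta\in\Theta_m,\ \theta\supset I}c_\theta(u)\phi_\theta,\qquad U':=I^\circ .$$
Then $P'=u$ on $I$ and $\mu(P')\in Y$. By (2.2), $\mu(P')\to0$ as $m\to\infty$. So for large $m$, the solution $P''=\sum\alpha_i\phi_{\theta_i}$ of $\mu(P'')=-\mu(P')$ satisfies $\sum|\alpha_i|\le\tau$. $\square$

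We call $U$ the *base* and $U'$ the *top* of the block $P$. All blocks satisfy $|c_\eta(P)|\le C_2:=\beta(\nu\beta+1)$.

**Trees of blocks.** We shall construct a countable rooted tree. Each node $z$ carries an amplitude $a_z$ and a block $P_z$ with base $U_z$, top $U'_z$ and parameter $\tau_z$. The bases of the children of $z$ are disjoint subsets of $U'_z$. We always arrange that $|U_z|\le\tau_z$ and $\sum_z\tau_z\le1$. Let $t_z$ be the sum of the amplitudes of the proper ancestors of $z$.

Let $F=\sum a_zP_z$, where the sum extends over a finite rooted subtree, or is a uniform limit of such sums exhausting the tree. We say that $\eta$ *sees* a node $z$ of this sum if $c_\eta(P_z)\ne0$. In that case $\eta\subset U_z$. Hence $\eta$ sees only finitely many nodes, all on one path. If it sees none, then $c_\eta(F)=0$. If $z$ is the last node it sees, Lemma 4.4(a) gives
$$c_\eta(F)=t_zc_\eta(u)+a_zc_\eta(P_z).\tag{4.4}$$

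Since the MRA need not be self-similar, we measure the size of the coefficients of $u$ locally by
$$w(U):=\sup_{\eta\subset U}|c_\eta(u)| .$$
Expanding $u$ at a high level shows that $1/(2\nu)\le w(U)\le\beta$. We say that $z$ has *height $H$ within $\Delta$* if $t:=t_z+a_z\ge0$ and
$$|tw(O)-H|\le\Delta\quad\text{for all open }O\subset U'_z .$$

**Lemma 4.5.** *Let $z$ have height $H\ge0$ within $\Delta$, let $U\subset U'_z$ be open, and let $H\le H'\le H+8\Delta$. One can attach to $z$ a path of $q:=\lceil18\nu C_2\rceil$ nodes, called a ramp, with the following properties. Its bases lie in $U$, its amplitudes have modulus at most $\Delta$, and its last node has height $H'$ within $\Delta/2$. Moreover,*
$$|c_\eta(F)|\le H'+2\Delta$$
*whenever the last node seen by $\eta$ lies on the ramp.*

**Proof:** Let $\tau>0$. Replace $U$ by an open subset on which $w$ is within $\tau$ of its infimum over all open subsets of $U$. With $w_0:=w(U)$ we then have $w_0-\tau\le w(O)\le w_0$ for all open $O\subset U$.

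Put $t:=t_z+a_z$ and $t':=H'/w_0$. Then $|t'-t|\le9\Delta/w_0\le18\nu\Delta$. Attach $q$ successive blocks inside $U$, each with amplitude $(t'-t)/q$. This has modulus at most $\Delta/C_2$. By (4.4), the indices in question satisfy
$$|c_\eta(F)|\le\max\{t,t'\}w_0+\Delta\le H'+2\Delta .$$
Finally, $|t'w(O)-H'|\le2\nu H'\tau\le\Delta/2$ if $\tau$ was chosen small enough. $\square$

**Proof of Theorem 3.6:** Let $D$ range over the dyadic subintervals of $(0,1]$, open on the left and closed on the right. Put
$$H_D:=\max\{0,\ \inf D-4|D|\}.$$
Choose pairwise disjoint finite sets of integers $K_D\subset[1/|D|,\infty)$ with $\sum_{k\in K_D}1/k>2$.

*The plateaus.* We construct nodes $z_D$ of height $H_D$ within $|D|$. The root $z_{(0,1]}$ is any block with amplitude $0$. Given $z_D$, choose three disjoint open subsets of its top that do not cover it.

For each half $D'$ of $D$ we have $0\le H_{D'}-H_D\le3|D|$. In the first two sets attach ramps, with $\Delta=|D|$, to the two heights $H_{D'}$. Their last nodes are the $z_{D'}$.

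If $H_{D'}>0$, the bound in Lemma 4.5 is $H_{D'}+2|D|=\inf D'$. If $H_{D'}=0$, the construction gives amplitude zero to all nodes from the root to $z_{D'}$. Consequently,
$$|c_\eta(F)|\le\inf D\quad\text{if the last node seen by $\eta$ is $z_D$ or an ancestor of }z_D.\tag{4.5}$$

*The rises.* In the third set, denoted $O_D$, attach a ramp to the height $\inf D+2|D|\le H_D+6|D|$. The sets $O_D$ are pairwise disjoint. Let $t'$ be the total amplitude from the root to the end of this ramp. The last top of the ramp contains an index $\eta_D$ with $t'|c_{\eta_D}(u)|>\sup D$.

*The oscillations.* Continue this ramp by a path $y_1,\dots,y_p$ with amplitudes $1/k,-1/k$, where $k$ runs through $K_D$ in increasing order. Take all its bases inside $\eta_D^\circ$, with measure less than $|\eta_D|$.

We choose these bases together with levels $l(\eta_D)<m_1<\dots<m_p$, subject to one condition. Every $\eta\in\Theta_{m_i}$ meeting $U_{y_i}$ must lie in the top of the parent of $y_i$, but not in $U_{y_i}$. This is achieved by first taking $m_i$ large and then taking $U_{y_i}$ small. The tree is now complete.

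Suppose that $F$ includes the whole oscillation of $D$. The index $\eta_D$ sees none of the $y_i$, so
$$|c_{\eta_D}(F)|=t'|c_{\eta_D}(u)|>\sup D.\tag{4.6}$$
Let $x\in U_{y_p}$. Every $\eta\in\Theta_{m_i}$ containing $x$ has $c_\eta(F)=t_{y_i}c_\eta(u)$. Hence $Q_{m_i}F(x)=t_{y_i}u(x)$. Using (2.5), we obtain
$$\tilde E(F,\eta_D)\ge\sum_{i<p}|Q_{m_{i+1}}F(x)-Q_{m_i}F(x)|\ge\frac12\sum_{k\in K_D}\frac1k>1.\tag{4.7}$$

*Convergence and rate.* Let $f_j$ be the sum over the root, the three ramps of every $D$ with $|D|\ge2^{-j}$, and all oscillating pairs with $k\le2^j$. These form a rooted subtree with at most $C2^j$ nodes.

Let $j'>j$ and $x\in\Omega$. The nodes of $f_{j'}-f_j$ whose bases contain $x$ form a path. We have $P_z(x)=u(x)$ for all of them except possibly the last, which contributes $O(2^{-j})$. The path meets at most one ramp of each generation, so its ramp amplitudes have total modulus at most $C2^{-j}$. The partial sums of its oscillating amplitudes lie in $[0,2^{-j}]$. Therefore
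$$\|f_{j'}-f_j\|\le C2^{-j},\tag{4.8}$$
and $f:=\lim f_j$ is continuous.

Split $f_j=\sum a_zP'_z+\sum a_zP''_z$. The first sum lies in $\Sigma_{C2^j}$. By (2.9) and $|a_z|\le1$, the coefficients $b_\eta$ of the second have absolute sum at most $C$. By Theorem 3.5 and Lemma 3.1(a), the second sum is within $C2^{-j}$ of $\Sigma_{C2^j}$. Together with (4.8), this gives $\sigma_n(f)\le C/n$ and $\sigma_n(f_j)\le C/n$ for all $n$ and $j$.

*Thresholds $\varepsilon\le1$.* Let $F$ be $f$ or some $f_j$. Let $D\ni\varepsilon$ be an interval whose whole oscillation is included in $F$. We show that $O_D$ contains a significant index.

By (4.7), $\eta_D\in\Gamma$. Take $x\in\eta_D$. The cone $\mathcal C(x)$ contains a significant index, since otherwise Lemma 3.1(c) with $k=-1$ and (4.6) would make $\eta_D$ one. Let $\theta$ be one of least level. By Lemma 3.1(c) again,
$$|c_\theta(F)|=|d_\theta|>\varepsilon>\inf D .$$
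Let $z$ be the last node seen by $\theta$. By Lemma 4.4(c), $x\in U_z$. Since $x\in O_D$, either $U_z\subset O_D$, or $z$ is $z_D$ or an ancestor of it. The second case is excluded by (4.5). Thus $\theta\subset U_z\subset O_D$.

Each $\varepsilon\in(0,1]$ lies in one interval $D$ of each generation, and the $O_D$ are disjoint. Hence $\tilde N_f(\varepsilon)=\infty$. Similarly, $\tilde N_{f_j}(\varepsilon)>n$ for all $\varepsilon\le1$ once $f_j$ includes the oscillations of all $D$ with $|D|\ge2^{-n}$.

*Thresholds $\varepsilon>1$.* Take $D=(7/8,1]$, so that $H_D=3/8$. Let $x$ lie in the top of $z_D$, outside the three chosen subsets. Let $F=f$, or $F=f_j$ with $j\ge3$. The height condition gives $t_{z_D}+a_{z_D}\ge1/(4\beta)$, and hence $F(x)\ge1/(8\beta)$.

By Lemma 4.4(c) and (4.5), $|c_\eta(F)|\le7/8$ throughout $\mathcal C(x)$. By Lemma 3.1(c), this cone contains no significant index. By Lemma 2.1(a), no selected set contains $x$. The output therefore vanishes at $x$, and the error is at least $1/(8\beta)$. The two ranges of thresholds together give the bounds for $\tilde A_n$. $\square$

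**Proof of Corollary 3.7:** For $f\in\mathcal F(s)$, estimate (4.3) gives $B_f(t)\le Ct^{-1/\gamma}$. If $\gamma>1$, Theorem 3.5 yields
$$\tilde N_f(\varepsilon)\le\frac C\varepsilon\int_0^\varepsilon B_f(t)\,dt\le C\varepsilon^{-1/\gamma}.$$
Hence $\tilde A_n(f)\le Cn^{-\gamma}$. The matching lower bound follows from Theorem 3.3, since $e_{Kn}(s)\ge2^{-K}s_n$.

If $\gamma\le1$, a fixed multiple of the function of Theorem 3.6 lies in $\mathcal F(s)$, which gives the lower bound. The upper bound is $\tilde A_n(f)\le\|f\|$. The same function contradicts the $K$-functional estimate, whose right side tends to zero for every continuous function.

Finally, suppose that (3.2) held for $\tilde N$ with $k=2$ and some constant $C$. Put $\varepsilon_1=\varepsilon_2:=1/(2C)$. Fix $i$ so that $\beta\|f_j-f_i\|\le\varepsilon_2$ for all $j>i$. Then $\tilde N_{f_j-f_i}(\varepsilon_2)=0$, and so
$$\tilde N_{f_j}(1)\le C\tilde N_{f_i}(\varepsilon_1)<\infty\qquad\text{for all }j>i .$$
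This contradicts Theorem 3.6. $\square$

## 5 Appendix

**Proof of Lemma 2.1:** The Euclidean diameters of the cells tend to zero uniformly with the level. Otherwise König's lemma gives nested cells whose intersection is a continuum with more than one point. The restriction of each $V_m$ to this continuum has dimension at most $\nu$, which contradicts density.

If $X$ is a union of cells of level $m$, iteration of (2.1) gives
$$\operatorname{Star}^{(m+\tilde\nu)}_{2k}(X)\subset\operatorname{Star}^{(m)}_k(X).\tag{A.1}$$
Applying this twice to a cell containing $x$, we get $\operatorname{Star}^{(m+2\tilde\nu)}_4(x)\subset\operatorname{Star}^{(m)}_2(x)$.

Let $\ell(x,y)$ be the supremum of all $m$ with $y\in\operatorname{Star}^{(m)}_2(x)$, or $-1$ if there are none. It is symmetric, finite for $x\ne y$, and satisfies
$$\ell(x,z)\ge\min\{\ell(x,y),\ell(y,z)\}-2\tilde\nu .$$
Put $\lambda:=2^{-1/(2\tilde\nu)}$ and $\varrho:=\lambda^\ell$. Then $\varrho(x,z)\le2\max\{\varrho(x,y),\varrho(y,z)\}$. Frink's lemma [5] states that a symmetric function with this property, vanishing exactly on the diagonal, admits a metric between $\varrho/4$ and $\varrho$. This metric generates the topology, since the sets $\operatorname{Star}^{(m)}_2(x)$ form a neighborhood base at $x$.

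Stars of bounded order and level $m$ have diameter $O(h_m)$. Multiplying the metric by a small constant therefore gives (a). For a suitable $c_0$ we still have
$$\operatorname{dist}(x,y)\le c_0h_m\quad\Longrightarrow\quad y\in\operatorname{Star}^{(m)}_2(x).\tag{A.2}$$

Next, $\operatorname{Sh}(\theta)\subset\operatorname{Star}^{(m)}_{N_*}(\theta)$ for $\theta\in\Theta_m$; this is [3, (5.4)]. Indeed, the first $\tilde\nu$ steps of a sequence defining $\mathcal U_\theta$ stay in $X:=\operatorname{Star}^{(m)}_{\tilde\nu\nu_*}(\theta)$. By induction on its length and (A.1), the remaining steps stay in
$$\operatorname{Star}^{(m+\tilde\nu)}_{N_*}(X)\subset\operatorname{Star}^{(m)}_{\tilde\nu\nu_*}(X).$$
Now (b) follows from (A.2).

The cells and indices in (c) lie in one set $\operatorname{Star}^{(m-k)}_2(x)$, with $k$ depending only on $K$. So (c) follows from the assumptions of Section 2.1. The finitely many levels $m<k$ affect only the constants. $\square$

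**Proof of Lemma 2.2:** We use a packing argument of the kind behind well-separated pair decompositions [1], with the farthest-point ordering of [6].

A fixed $\theta\in T$ belongs to $T(I)$ for at most $Cj$ cells $I$ with $l(\theta)\le l(I)+j$. It remains to count the cells $I\in\mathcal P_m$ for which all members of $T(I)$ have level greater than $m+j$, but $\operatorname{diam}Z(I)>3h_{m+j}$.

Pick a point in each $\theta\in T$. Order the distinct points as $x_1,x_2,\dots$ so that at each step $t_i:=\operatorname{dist}(x_i,\{x_1,\dots,x_{i-1}\})$ is maximal, with $t_1:=\infty$. For every $t>0$, the points with $t_i>t$ form an initial segment, and each picked point is within $t$ of that segment.

For a cell $I$ as above, there are two picked points within $2h_m$ of $I$ whose distance $t$ satisfies $h_{m+j}<t\le5h_m$. Each is within $t/4$ of a point with $t_i>t/4$. These two points are distinct and at most $3t/2$ apart. The later one, $x_i$, therefore satisfies
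$$h_{m+j}/4<t_i\le8h_m,\qquad\operatorname{dist}(x_i,I)\le4h_m .$$
For fixed $i$, the first condition allows at most $Cj$ levels $m$. The second allows a bounded number of cells on each level. $\square$

**Proof of Lemma 2.3:** Let $j\ge j_0$, and let $I\in\mathcal P_m$ be $j$-regular. Since $g=g_{<m}$ on $I\setminus Z(I)$, inequality (2.4) gives $\|g_{<m}\|_I\le\beta\|g\|$. By (2.6),
$$\frac1{|I|}\int_I|g-g_{<m}|\le C\rho^j\|g\| .$$
For $\theta\in\Theta_m$ we have $b_\theta(g)=b_\theta(g-g_{<m})$. If all cells of level $m$ within distance $h_{m-1}$ of $\theta$ are $j$-regular, then (2.2) and (2.8) give $|b_\theta(g)|\le C\rho^j\|g\|$. By Lemma 2.2, this covers all but $Cjn$ indices.

Taking the least $j\ge j_0$ with $C\rho^j\|g\|\le\varepsilon$ proves the first assertion. Finally,
$$\sum_\eta|b_\eta(\phi_\theta)|=\int_0^CB_{\phi_\theta}(t)\,dt\le C,$$
which is (2.9). $\square$
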